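# Polynomial-Time Multivariate Belief Formation and Its Sharp Worst-Case Thresholds

Claude

*Autonomous unpublished manuscript*

***Abstract*—In multitask social learning, $K$ agents with truths among $H$ hypotheses can cooperate by forming beliefs over the truths of the entire network. Such beliefs have exponentially many entries. For agents with a common prior, we study when the beliefs can still be approximately sampled and normalized in randomized polynomial time. We prove that this is possible, for every network and all data, when the prior law of the cluster sizes is proportional to a product of log-concave sequences. The agents may also know a lower bound on the number of clusters. For the uniform prior with exactly $C$ clusters, we find a sharp worst-case threshold. Let $\bar C$ be the number of clusters that an agent would expect if it ignored $C$. Its belief is tractable if $\bar C$ is below $C+1$ by an inverse polynomial, whereas estimating a single marginal is NP-hard when $\bar C$ is within $2^{-K}$ of $C+1$. For a symmetric Dirichlet prior with fixed rational parameter $\alpha$, the beliefs are tractable if and only if $\alpha\ge1$, unless NP = RP. The algorithms rest on a Poincaré inequality for the normalized coefficients of Lorentzian polynomials.**

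***Index Terms*—multitask learning, social learning, approximate counting, Lorentzian polynomials, computational thresholds.**

## I. Introduction and Motivation

Social learning allows networked agents to identify an unknown hypothesis by alternating Bayesian updates with the pooling of neighboring beliefs [1]–[3]. When the agents have different truths, agreement on one hypothesis is the wrong goal. The method of [4] handles this case when the clusters match the communities of the graph. The method of [5] lets agents cut misleading links, under identifiability conditions on neighboring agents.

Khammassi, Matta, and Sayed [6] proposed that every agent form a belief over the vector of all truths. They showed that knowing the number of clusters can then resolve ambiguities that an agent could never resolve alone. Their belief vector grows exponentially with the number of agents, and they argue that it is manageable for small networks. This leaves open whether multivariate beliefs can be used in large ones.

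Storing and updating these beliefs is easy, because each is determined by a $K\times H$ table. The difficulty lies in reading them. To obtain the probability of one hypothesis about its own truth, an agent must sum over exponentially many states. We prove three results about this task for agents that share a prior.

1. Polynomial time suffices, for all data, when the prior on the cluster sizes is a product of log-concave sequences (Theorem 1). This covers arbitrary upper and lower bounds on each cluster size. A lower bound on the number of clusters can be added (Theorem 2).
2. For the uniform prior on the state space of [6], the worst-case complexity changes abruptly when the data suggest one cluster more than the known number (Theorem 3).
3. When the number of clusters is unknown and a symmetric Dirichlet prior is used, the threshold is $\alpha=1$ (Theorem 4). Thus, an arbitrarily small violation of log-concavity can destroy tractability.

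The closest algorithmic result is the approximation of the permanent by Jerrum, Sinclair, and Vigoda [7]. It covers the case in which every cluster size is known exactly, and we use it as a subroutine. It does not directly cover even the requirement that certain clusters be nonempty. Matching one representative to each cluster overcounts a state by the product of its cluster sizes, and this product varies exponentially.

Samplers for $b$-matchings and $b$-edge covers [8], [9] treat related inequality constraints, but do not provide our setting of arbitrary weights, unbounded degrees, and exactly one hypothesis per agent. Some of our priors can be written as weighted counts of common bases of two matroids, a problem studied in [10]. Our proofs use no algorithm for that problem.

On the negative side, it is known that finding an assignment with few distinct values is a hitting-set problem, while finding one with many is a matching problem [11]. Theorem 3 locates the transition for weighted beliefs. The Dirichlet belief is the posterior of latent Dirichlet allocation. Sontag and Roy [12] noted that the posterior of the mixing weights is log-concave for $\alpha\ge1$, proved hardness of sampling in a restricted setting with very small $\alpha$, and left the general question open. Theorem 4 covers every fixed rational $\alpha<1$.

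Our approach runs a random walk on the vector of cluster sizes. The theory of log-concave and Lorentzian polynomials [13]–[15] gives rapid mixing when each size vector $n$ carries an additional weight $1/\prod_\theta n_\theta!$. We remove this weight with a Gamma integral, a device that Barvinok used for contingency tables [16]. In our setting the resulting integrand is exactly log-concave. A discrete and a continuous Poincaré inequality can therefore be combined (Lemma 2). The combined inequality also shows that the law of the number of clusters has no deep gaps, which allows us to condition on an exact count.

## II. Problem Formulation

There are $K\ge2$ agents and a set $\Theta$ of $H\ge2$ hypotheses. A *state* is a vector $s=(s_1,\dots,s_K)\in\Theta^K$. Under the true state $s^\star$, agent $k$ observes $x_{k,i}\sim L_k(\cdot|s^\star_k)$ at time $i$, independently across agents and time. Let $n_\theta(s)$ be the number of agents assigned to $\theta$, and let $N(s)$ be the number of nonempty clusters. For $n\in\mathbb N^\Theta$, we write $|n|=\sum_\theta n_\theta$, $n!=\prod_\theta n_\theta!$, and $t^n=\prod_\theta t_\theta^{n_\theta}$. The unit vectors are denoted by $e_\theta$.

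All agents start from the same prior $\mu_0$ and run the recursion of [6]:

$$
\mu_{k,i}(s)\propto\prod_{\ell=1}^K\big[L_\ell(x_{\ell,i}|s_\ell)\,\mu_{\ell,i-1}(s)\big]^{a_{\ell k}}. \tag{1}
$$

The weights $a_{\ell k}\ge0$ vanish unless $\ell$ is a neighbor of $k$, and they sum to one over $\ell$. We set $0^0=1$. Induction on $i$ gives

$$
\mu_{k,i}(s)\propto\mu_0(s)\prod_{j=1}^KW_{k,i}(j,s_j), \tag{2}
$$

where $W_{k,0}\equiv1$ and

$$
W_{k,i}(j,\theta)=L_j(x_{j,i}|\theta)^{a_{jk}}\prod_{\ell=1}^KW_{\ell,i-1}(j,\theta)^{a_{\ell k}}. \tag{3}
$$

The agents can therefore execute (1) by exchanging $K\times H$ tables.

We now fix an agent and a time, and call its table $W$. We take the entries of $W$ to be rational. Rounding them within a factor $e^{\varepsilon/K}$ changes each belief entry by at most a factor $e^{2\varepsilon}$.

We consider priors that draw a size vector $n$, with $|n|=K$, with probability proportional to $p(n)=\prod_\theta p_\theta(n_\theta)$, and then assign the agents uniformly given $n$. The belief is

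$$
\mu(s)=\frac1Z\,n(s)!\;p(n(s))\prod_{k=1}^KW(k,s_k), \tag{4}
$$

where we assume that the normalizing constant $Z$ is positive. We also consider (4) conditioned on an event $\{N\ge C\}$ or $\{N=C\}$ of positive probability. The normalizing constant is then the corresponding restricted sum. Taking $p_\theta(j)=1/j!$ and conditioning on $N=C$, with $C<H$, gives the belief of [6] with uniform initialization.

The input consists of $W$ and the rational parameters of the prior. We call a family of beliefs *tractable* if a randomized algorithm, in time polynomial in the input length and $1/\varepsilon$, can:

- draw a state whose law is within total variation distance $\varepsilon$ of the belief; and
- estimate the normalizing constant within a factor $1\pm\varepsilon$, with probability at least $1-\varepsilon$.

An agent can then estimate any belief entry with small relative error, and any marginal with small additive error. Approximation is needed, since exact normalization includes the #P-hard computation of the permanent [17].

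## III. Main Results

**Assumption 1 (Log-concave cluster sizes)** *Each sequence $p_\theta(0),\dots,p_\theta(K)$ is nonnegative, is supported on an interval, and satisfies $p_\theta(j)^2\ge p_\theta(j-1)p_\theta(j+1)$ for $0<j<K$.* ■

For example, $p_\theta(j)=\mathbb 1\{l_\theta\le j\le u_\theta\}/j!$ gives the uniform prior on the states whose cluster sizes obey prescribed quotas.

**Theorem 1 (Polynomial-time belief formation)** *The beliefs (4) that satisfy Assumption 1 are tractable, with no restriction on the nonnegative table $W$.* ■

The proof uses the following published facts.

**(F1)** The permanent of a nonnegative matrix can be estimated within $1\pm\varepsilon$ in randomized polynomial time. A permutation can also be approximately sampled in proportion to its weight [7].

**(F2)** Let $G(t)=\sum_{|n|=K}q(n)t^n/n!$ with $q\ge0$. Then $G$ is *Lorentzian* if and only if the support of $q$ is M-convex and each matrix $[q(m+e_a+e_b)]_{a,b}$, $|m|=K-2$, has at most one positive eigenvalue. Products of nonnegative linear forms are Lorentzian, and so are limits of Lorentzian polynomials. If $G\ne0$ is Lorentzian, then it is log-concave on the positive orthant, and the Hessian of every derivative $\partial^mG$ has at most one positive eigenvalue there [15, Sec. 2]. We use M-convexity only as a property of the support.

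**(F3)** For a log-concave probability density on a convex body of diameter $d$, every smooth $F$ satisfies $\operatorname{Var}F\le(d/\pi)^2\,\mathbb E\|\nabla F\|^2$ [18], [19].

Let $W[n]$ be the $K\times K$ matrix in which column $\theta$ of $W$ is repeated $n_\theta$ times. Each state with size vector $n$ corresponds to $n!$ permutations. The law of the size vector under (4) is therefore

$$
\nu(n)=q(n)/Z,\qquad q(n)=p(n)\operatorname{per}W[n]. \tag{5}
$$

**Lemma 1 (Lorentzian structure)** *Under Assumption 1, the polynomial $\sum_nq(n)t^n/n!$ defined by (5) is Lorentzian.* ■

*Proof:* For $p\equiv1$, the polynomial equals $\prod_k\sum_\theta W(k,\theta)t_\theta$, which is Lorentzian. Fix $m$ with $|m|=K-2$, and let $Q$ be the corresponding matrix in (F2) for this product.

Suppose that all $p_\theta$ are positive, so that multiplication by $p$ preserves the support. Let $D$ be diagonal with entries $p_a(m_a+1)/p_a(m_a)$. The matrix $[q(m+e_a+e_b)]$ agrees with $p(m)DQD$ off the diagonal. By log-concavity, its diagonal entries are no larger. Hence it also has at most one positive eigenvalue.

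In general, replace $p_\theta(j)$ by $p_\theta(j')\xi^{|j-j'|}$, where $j'$ is the point of the support nearest to $j$. This sequence is positive and log-concave for small $\xi>0$. Let $\xi\to0$. ■

Call two size vectors *adjacent*, written $n\sim n'$, if $n'=n-e_a+e_b$ for some $a\ne b$. The next lemma is the central step.

**Lemma 2 (Poincaré inequality)** *Let $G(t)=\sum_{|n|=K}q(n)t^n/n!$ be any nonzero Lorentzian polynomial in $H$ variables. Let $Z=\sum_nq(n)$ and $\nu=q/Z$. Every real function $\phi$ satisfies*

$$
\operatorname{Var}_\nu\phi\le\kappa\sum_{n\sim n'}\min\{\nu(n),\nu(n')\}\big(\phi(n)-\phi(n')\big)^2, \tag{6}
$$

*where the sum is over unordered pairs and $\kappa=130K^2H^2(K+H)^2$.* ■

*Proof:* For $t>0$, define $\nu_t(n)=q(n)t^n/(n!\,G(t))$. A subscript $t$ denotes moments under this law.

*Step 1: fixed $t$.* This step is the local-to-global argument of [13], [14], which we include for completeness. Draw $n\sim\nu_t$, and list the corresponding multiset in uniformly random order as $X_1,\dots,X_K$. Given a prefix $X_1,\dots,X_{j-1}$ with size vector $m$, the law of $(X_j,X_{j+1})$ is the symmetric matrix

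$$
J_{ab}\propto t_at_b\,\partial_a\partial_b\partial^mG(t).
$$

It has at most one positive eigenvalue, and $\mathbf 1^{\mathsf T}J\mathbf 1=1$. Thus $g^{\mathsf T}Jg\le0$ whenever $g^{\mathsf T}J\mathbf 1=0$. Equivalently, for every function $g$,

$$
\operatorname{Cov}\big(g(X_j),g(X_{j+1})\,\big|\,X_1,\dots,X_{j-1}\big)\le0. \tag{7}
$$

Taking $j=1$ and indicator functions, exchangeability gives

$$
\sum_\theta\operatorname{Var}_tn_\theta\le K. \tag{8}
$$

Let $\phi_j=\mathbb E[\phi(n)|X_1,\dots,X_j]$ and $v_j=\mathbb E(\phi_j-\phi_{j-1})^2$. Condition on the first $j-1$ entries. The function $\psi=\phi_{j+1}-\phi_{j-1}$ is symmetric in $(X_j,X_{j+1})$ and has mean zero. Put $g(X_j)=\mathbb E[\psi|X_j]$. By (7),

$$
0\le\mathbb E\big(\psi-g(X_j)-g(X_{j+1})\big)^2\le\mathbb E\psi^2-2\,\mathbb Eg(X_j)^2 .
$$

Averaging over the prefix yields $v_j+v_{j+1}\ge2v_j$. Hence $\operatorname{Var}_t\phi=\sum_jv_j\le Kv_K$.

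The probability that the first $K-1$ entries have size vector $m$ and that $X_K=a$ is $q(m+e_a)t^{m+e_a}/(K\,m!\,G(t))$. A conditional mean minimizes the mean-square error. For any constants $c_m$, we therefore have

$$
G(t)\operatorname{Var}_t\phi\le\sum_{|m|=K-1}\sum_a\frac{t^{m+e_a}}{m!}\,q(m+e_a)\big(\phi(m+e_a)-c_m\big)^2. \tag{9}
$$

Choose $c_m=\phi(m+e_b)$, where $b$ maximizes $q(m+e_b)$. This choice does not depend on $t$. Multiply (9) by $e^{-|t|}$, where $|t|=\sum_\theta t_\theta$, and integrate over the positive orthant. The term $t^{m+e_a}e^{-|t|}/m!$ integrates to $m_a+1\le K$. Since an adjacent pair determines $m$, we obtain

$$
\int G(t)e^{-|t|}\operatorname{Var}_t\phi\;dt\le KZ\,\mathcal E, \tag{10}
$$

where $\mathcal E$ is the sum in (6).

*Step 2: random $t$.* Consider the convex body

$$
\mathcal B=\Big\{t:\ t_\theta\ge\tfrac1{4H}\text{ for all }\theta,\ \ |t|\le4(K+H)\Big\}.
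$$

Draw $t$ from the density $G(t)e^{-|t|}/\widetilde Z$ on $\mathcal B$, and then draw $n\sim\nu_t$. The density of $t$ is log-concave by (F2). The marginal of $n$ is

$$
\widetilde\nu(n)=\frac{q(n)\rho(n)}{\widetilde Z},\qquad\rho(n)=\int_{\mathcal B}\frac{t^ne^{-|t|}}{n!}\,dt .
$$

Here $\rho(n)$ is the probability that independent Gamma variables with shapes $n_\theta+1$ lie in $\mathcal B$. Their densities are at most one, and their sum has mean $K+H$. The union bound and Markov's inequality give $\rho(n)\ge1/2$. Since $\operatorname{Var}\phi=\min_c\mathbb E(\phi-c)^2$, it follows that

$$
Z\operatorname{Var}_\nu\phi\le2\widetilde Z\operatorname{Var}_{\widetilde\nu}\phi. \tag{11}
$$

Let $F(t)=\mathbb E_t\phi$. Then $\partial_\theta F=\operatorname{Cov}_t(\phi,n_\theta)/t_\theta$. By Cauchy–Schwarz and (8), $\|\nabla F\|^2\le16H^2K\operatorname{Var}_t\phi$ on $\mathcal B$. The squared diameter of $\mathcal B$ is at most $32(K+H)^2$. The law of total variance and (F3) give

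$$
\operatorname{Var}_{\widetilde\nu}\phi=\mathbb E\operatorname{Var}_t\phi+\operatorname{Var}F\le65KH^2(K+H)^2\;\mathbb E\operatorname{Var}_t\phi. \tag{12}
$$

By (10), $\widetilde Z\,\mathbb E\operatorname{Var}_t\phi\le KZ\mathcal E$. Combining this with (11) and (12) proves (6). ■

*Proof of Theorem 1:* The supports of the $p_\theta$ are intervals, so a flow computation finds a state $s^0$ of positive weight. All positive weights are rationals of polynomial length. Hence $\log(1/\nu(n(s^0)))$ is polynomially bounded.

Start the following Metropolis chain at $n(s^0)$. Choose $(a,b)$ uniformly from $\Theta^2$, propose $n'=n-e_a+e_b$, and accept with probability $\frac12\min\{1,q(n')/q(n)\}$. Vectors with a negative entry have weight zero. The chain is lazy and reversible for $\nu$, and its Dirichlet form is $\mathcal E/(2H^2)$. By Lemmas 1 and 2, its spectral gap is at least $1/(2H^2\kappa)$. It is therefore within $\varepsilon/3$ of $\nu$ after a polynomial number $T$ of steps.

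We detect zero permanents by a matching algorithm. We estimate the others by (F1), with relative error and failure probability equal to a small constant times $\varepsilon/T$. The simulated and exact chains can then be coupled to agree throughout, with probability at least $1-\varepsilon/3$. Given the final vector $n$, we use (F1) to sample a permutation for $W[n]$ with error $\varepsilon/3$, and output the associated state. Any output of weight zero is replaced by $s^0$. This gives the sampler.

To estimate $Z$, observe that restricting a sequence $p_\theta$ to one point preserves Assumption 1. By sampling, find a value of the first cluster size that has probability at least $1/(2K+2)$. Estimate that probability with relative error $O(\varepsilon/H)$, fix the value, and continue with the next cluster. This produces a vector $n$ and, by the chain rule, an estimate of $\nu(n)$. Finally, estimate $q(n)$ by (F1) and use $Z=q(n)/\nu(n)$. ■

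We next turn to knowledge of the number of clusters. Such knowledge does not have the product form of Assumption 1, and the event in question may be exponentially unlikely under (4).

**Theorem 2 (Conditioning on the number of clusters)** *Let $\mu$ be a belief (4) satisfying Assumption 1.*

1) *The belief $\mu(\cdot\,|\,N\ge C)$ is tractable.*
2) *Given $0<\eta\le\mu(N\le C)$, the belief $\mu(\cdot\,|\,N=C)$ is tractable, with running time polynomial also in $1/\eta$.* ■

The running time in part 2) depends on $\mu(N\le C)$, whereas that of rejection sampling depends on $\mu(N=C)$.

*Proof:* For $\lambda\ge1$, divide every $p_\theta(0)$ by $\lambda$. This preserves Assumption 1 and multiplies the weight of a state by $\lambda^{N-H}$. Denote the resulting belief by $\mu_\lambda$ and its normalizing constant by $Z_\lambda$. All these beliefs have the same conditional law given $N=C$. Tilting of this kind is standard for counting matchings of a given size [20]. We must show that some tilt makes $N=C$ sufficiently likely.

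Apply (6) to $\phi=\mathbb 1\{N<C\}$. Adjacent vectors differ in $N$ by at most one, so every contributing pair has an endpoint with $N=C$. Each vector has at most $H^2$ neighbors. Thus

$$
\mu_\lambda(N<C)\,\mu_\lambda(N\ge C)\le\kappa H^2\mu_\lambda(N=C).
$$

With $\kappa'=\kappa H^2+1$, this implies

$$
\mu_\lambda(N=C)\ge\mu_\lambda(N\le C)\,\mu_\lambda(N\ge C)/\kappa'. \tag{13}
$$

Let $\lambda_j=(1+1/H)^j$ for $j\ge0$. Consecutive beliefs $\mu_{\lambda_j}$ differ pointwise by a factor of at most $e$. Moreover, $\mu_\lambda(N\ge C)\ge1/2$ once $\lambda\ge1/\mu(N\ge C)$. The first index $j$ with $\mu_{\lambda_j}(N\ge C)\ge1/2$ is therefore bounded by a polynomial in the input length.

If $j=0$, then $\mu_{\lambda_j}(N\le C)\ge\eta$. If $j>0$, comparison with $\lambda_{j-1}$ gives $\mu_{\lambda_j}(N\le C)\ge1/(2e)$. In both cases, (13) yields

$$
\mu_{\lambda_j}(N=C)\ge\frac{\eta}{11\kappa'}. \tag{14}
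$$

Using Theorem 1, estimate this probability within $\eta/(44\kappa')$ at every grid point up to the polynomial bound. Keep the value $\lambda$ with the largest estimate. With high probability, rejection sampling from $\mu_\lambda$ then has acceptance rate at least $\eta/(22\kappa')$. The restricted normalizing constant is $\lambda^{H-C}Z_\lambda\,\mu_\lambda(N=C)$, and each factor can be estimated with small relative error. This proves part 2).

For part 1), sampling certifies with high probability that $\mu(N\ge C)\ge1/4$ or that $\mu(N\ge C)\le1/2$. In the first case, use rejection sampling. In the second, $\mu(N\le c)\ge1/2$ for every $c\ge C$, so part 2) applies to each such $c$ of positive probability. A count of probability zero is never sampled and receives the estimate zero. Add the estimates, choose $c$ in proportion to them, and sample conditionally on $N=c$. ■

We now specialize to the model of [6], for which $p_\theta(j)=1/j!$. Before conditioning on $N=C$, the entries of $s$ are independent under (4). The expected number of clusters is then the explicit quantity

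$$
\bar C=\sum_{\theta\in\Theta}\left[1-\prod_{k=1}^K\left(1-\frac{W(k,\theta)}{\sum_{\theta'}W(k,\theta')}\right)\right]. \tag{15}
$$

**Theorem 3 (Threshold for a known number of clusters)** *Let the prior be uniform on the states with exactly $C$ clusters.*

1) *If $\bar C\le C+1-\gamma$ with $\gamma>0$, the belief is tractable, with running time polynomial also in $1/\gamma$.*
2) *For every fixed integer $d\ge1$, it is NP-hard to estimate a single marginal probability within additive error $0.2$, even for positive tables with $|\bar C-C-d|\le2^{-K}$.* ■

*Proof:* Markov's inequality gives $\mu(N\le C)\ge1-\bar C/(C+1)\ge\gamma/H$. Part 1) now follows from Theorem 2.

For part 2), consider a graph $(V,E)$ and an integer $c\ge1$ such that every vertex cover has at least $c$ vertices. Deciding whether some cover has exactly $c$ vertices is NP-hard, since the standard reduction from 3-SAT produces such instances [21, Sec. 3.1]. Take

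$$
\Theta=V\cup\{z_0,z_1,\dots,z_{c+d}\},\qquad C=c+1 .
$$

There are $K=2+(c+d)|E|$ agents. Put $\xi=2^{-K}/(KH^2)$ and $\tau=\xi^K/(100H^K)$. The nonzero entries of the table are as follows.

- Agent 1 has weight $1$ on $z_0$.
- Agent 2 has weight $1$ on each of $z_0$ and $z_1$.
- Agent $(e,j)$, for $e\in E$ and $1\le j\le c+d$, has weight $1$ on $z_j$ and weight $\xi$ on each endpoint of $e$. If $j\ne1$, it also has weight $\tau$ on $z_1$.

There are states of positive weight with $2$ clusters and with $C+d$ clusters. Passing from one to the other, one agent at a time, gives such a state with exactly $C$ clusters. The belief is thus well defined.

Suppose that no cover of size $c$ exists. In every state of positive belief, some agent $(e,1)$ uses $z_1$. Otherwise these agents would select a cover with at most $c$ vertices. The choice of agent 2 therefore does not affect $N$, and $s_2=z_0$ has probability $1/2$.

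Suppose that a cover of size $c$ exists. It gives a state with $C$ clusters and weight at least $\xi^K$. The states that use an entry $\tau$ have total weight at most $\xi^K/100$. Any other state of positive belief omits some $z_j$ with $j\ge1$, so the agents $(e,j)$ select a cover. This cover and $z_0$ account for all $C$ clusters, which forces $s_2=z_0$. That event consequently has probability at least $0.99$.

Now replace the zero entries by $\tau^K/(100H^K)$. This changes the belief by at most $0.01$ in total variation, so the two cases remain distinguishable with error $0.2$. All entries have polynomial length.

Finally, under independent draws from the rows, all agents select entries of weight one with probability at least $1-KH\xi$. In that event $N=C+d$. Hence $|\bar C-C-d|\le KH^2\xi=2^{-K}$. ■

The hard tables can be produced by (1). Use the complete graph with weights $1/K$ and binary observations with $L_k(1|\theta)=W(k,\theta)^K/2$. If all agents observe $1$, then (3) gives a multiple of $W$ after one step.

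The threshold concerns worst-case data, and individual tables beyond it may be easy. On the tractable side, we can also give a condition that involves only $K$, $H$, and $C$. It applies to the full Bayesian posterior, whose table is $W_i(k,\theta)=\prod_{j\le i}L_k(x_{k,j}|\theta)$. On a strongly connected graph, the agents can obtain this table with a delay by forwarding its rows.

**Corollary 1 (Typical data)** *Suppose that $H\big(1-(1-1/H)^K\big)\le C\le\min\{K,H-1\}$ and that $s^\star$ is uniform on the states with $C$ clusters. Fix $\delta\in(0,1)$. For arbitrary likelihood models, with probability at least $1-\delta$, part 2) of Theorem 2 applies to the Bayesian posterior at all times with $\eta=\delta/(11H\kappa')$.* ■

*Proof:* Apply the proof of Theorem 3 to $W\equiv1$ with $\gamma=1$. By (14), some $\lambda\ge1$ gives a prior proportional to $\lambda^{N(s)}$ under which $N=C$ has probability at least $\beta=1/(11H\kappa')$. Let $\mathbb P_\lambda$ be the joint law of the state and the data under this prior. The law in the statement is $\mathbb P_\lambda(\cdot\,|\,N=C)$.

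Let $M_i$ be the posterior probability of $N=C$ under $\mathbb P_\lambda$ at time $i$. Let $\sigma$ be the first time at which $M_i<\delta\beta$. Then

$$
\mathbb P_\lambda(\sigma<\infty,\ N=C)=\mathbb E_\lambda\big[M_\sigma\mathbb 1\{\sigma<\infty\}\big]\le\delta\beta .
$$

With conditional probability at least $1-\delta$, we thus have $M_i\ge\delta\beta$ for all $i$. For a fixed table, $\mu_\lambda(N\le C)$ is nonincreasing in $\lambda$. Its value at $\lambda=1$ is therefore at least $M_i$. ■

When $C$ is unknown, a standard choice is to draw cluster proportions from a symmetric Dirichlet distribution. This gives (4) with

$$
p_\theta(j)=\frac{\alpha(\alpha+1)\cdots(\alpha+j-1)}{j!}. \tag{16}
$$

Smaller values of $\alpha$ favor fewer clusters.

**Theorem 4 (Threshold for an unknown number of clusters)** *Fix a rational $\alpha>0$ and use the prior (16). If $\alpha\ge1$, the beliefs are tractable. If $\alpha<1$ and NP $\ne$ RP, no randomized polynomial-time algorithm estimates $Z$ within a factor of two for all tables. Nor does one provide the sampler in the definition of tractability.* ■

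*Proof:* The ratio $p_\theta(j+1)/p_\theta(j)=(j+\alpha)/(j+1)$ is nonincreasing for $\alpha\ge1$, so Theorem 1 applies.

Let $\alpha<1$. Adding a row $k$ to the table multiplies $Z$ by the mean of $\sum_\theta W(k,\theta)(n_\theta+\alpha)$ under the previous belief. This random variable lies between $\alpha$ and $K+\alpha$ times the row sum. A sampler would thus yield an estimate of $Z$, and it suffices to prove that estimating $Z$ is hard. We use the representation

$$
Z=\mathbb E\prod_k\sum_\theta W(k,\theta)t_\theta, \tag{17}
$$

where the $t_\theta$ are independent Gamma variables of shape $\alpha$.

*A block with two modes.* Fix an integer $b$ with $b(1-\alpha)>1$. A block has $b$ left hypotheses and $b$ right hypotheses. For each left–right pair, it has $m$ agents with weight one on these two hypotheses and zero elsewhere. Let $Z_0$ be its normalizing constant.

Write the left and right Gamma variables as $mb\,x_i$ and $mb\,y_j$. After weighting by the factors that the block contributes to (17), the vector $(x,y)$ has density proportional to

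$$
e^{-m\Phi(x,y)}\prod_{i=1}^b(x_iy_i)^{\alpha-1},\qquad
\Phi=\sum_{i,j=1}^b\big[x_i+y_j-1-\log(x_i+y_j)\big]. \tag{18}
$$

The function $\Phi$ is nonnegative and has compact sublevel sets. It vanishes exactly on the segment joining $(x,y)=(\mathbf 1,\mathbf 0)$ to $(\mathbf 0,\mathbf 1)$. We estimate integrals of (18) as $m\to\infty$.

- On the box $x_i\le m^{-1/2}$, $|y_j-1|\le m^{-1/2}$, the quantity $m\Phi$ is bounded. The total integral is therefore at least a constant times $m^{-(1+\alpha)b/2}$.
- Near an interior point of the segment, the product in (18) is bounded, and $\Phi$ is at least a constant times the squared distance to the segment. A small fixed neighborhood contributes $O(m^{-(2b-1)/2})$. This is negligible because $b(1-\alpha)>1$.
- Outside any fixed neighborhood of the segment, $\Phi\ge c_0>0$ and $e^{-m\Phi}\le e^{-(m-1)c_0}e^{-\Phi}$. The contribution is exponentially small, even after multiplication by a fixed polynomial.

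By compactness and left–right symmetry, the law converges, with all moments, to the uniform law on the two endpoints. Put $U=2x_1+y_1$ and $U'=x_1+2y_1$. Then

$$
\mathbb E\big[U^i(U')^j\big]\to(2^i+2^j)/2. \tag{19}
$$

*The reduction.* For some constant $\zeta>0$, it is NP-hard to approximate the maximum cut of a cubic graph $(V,E)$ within $\zeta|V|$ [22]. Fix a large integer $r$. Then fix $m$ so that the moments in (19) with $i,j\le3r$ are within a factor of two of their limits.

Take one block for each vertex. For each edge $uv$, add $r$ agents whose linear form in (17) is $U_u+U_v$, and $r$ agents whose linear form is $U'_u+U'_v$. With the blocks drawn independently from (18),

$$
Z=Z_0^{|V|}\;\mathbb E\prod_{uv\in E}(U_u+U_v)^r(U'_u+U'_v)^r. \tag{20}
$$

The product has nonnegative coefficients and degree at most $3r$ in each variable. Replacing every block by its limit thus changes the expectation by at most a factor $2^{|V|}$.

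In the limit, each $(U_v,U'_v)$ is $(2,1)$ or $(1,2)$ with equal probability. An edge contributes $9^r$ if its endpoints differ and $8^r$ otherwise. Consequently, $Z$ is within a factor $4^{|V|}$ of

$$
Z_0^{|V|}\,8^{r|E|}\,(9/8)^{r\cdot\mathrm{maxcut}} .
$$

A factor-two estimate of $Z$ determines the maximum cut within $O(|V|/r)$. This error is less than $\zeta|V|$ for large $r$. A randomized polynomial-time estimator would therefore imply NP = RP. ■

For the prior (16),

$$
\frac{p_\theta(j-1)p_\theta(j+1)}{p_\theta(j)^2}=1+\frac{1-\alpha}{(j+1)(j+\alpha-1)} .
$$

This ratio tends to one uniformly in $j\ge1$ as $\alpha\uparrow1$. Hence, unless NP = RP, the inequality in Assumption 1 cannot be relaxed by any fixed factor without invalidating Theorem 1.

In summary, the exponential size of a multivariate belief does not by itself make the belief intractable. Quotas and lower bounds on the number of clusters can be handled for all data. Priors that favor few clusters without naming them can be intractable, and Theorems 3 and 4 locate where this begins for two basic families. Our polynomial running times have high degree, and we make no claim of practical speed.

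## IV. Illustrative Examples

*Learning by elimination.* Let $2\le C<\min\{K,H\}$. For $k\le C$, let agent $k$ have truth $\theta_k$, and suppose that the hypotheses it cannot distinguish from its truth are exactly $\theta_1,\dots,\theta_k$. The remaining agents have truth $\theta_1$ and can identify it alone. Take the uniform prior on the states with at least $C$ clusters.

A state that is observationally equivalent to $s^\star$ must use all of $\theta_1,\dots,\theta_C$. Only agent $C$ can use $\theta_C$. Then only agent $C-1$ can use $\theta_{C-1}$, and so on, so the state equals $s^\star$. With a primitive combination matrix and finite Kullback–Leibler divergences, the standard convergence theorem [2], [3] shows that every agent learns $s^\star$ almost surely. The sufficient conditions of [6] fail here, because agents confuse hypotheses that are both present in the network. By Theorem 2, each agent can read its belief in polynomial time at every iteration.

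*Many small clusters.* Let $H=K$ be a multiple of five, and let the agents know that $C=0.8K$. Initially $\bar C\le0.7K$. By the bounded-differences inequality, independent sampling produces $C$ clusters with probability at most $e^{-K/50}$, so plain rejection sampling takes exponential time. Corollary 1 nevertheless applies. For arbitrary sensors and a uniformly drawn truth, the Bayesian posterior is tractable at all times with high probability.

*The example of [6].* There, $K=8$, $H=4$, and $C=2$. Two agents identify their truths, and the other six confuse their truths with both unused hypotheses. In the limit, (15) gives

$$
\bar C=2+2\big(1-(2/3)^6\big)\approx3.82>C+1 .
$$

This example therefore lies beyond the threshold of Theorem 3. It remains easy because $C$ is small. Inclusion–exclusion expresses the normalizing constant as

$$
\sum_{T\subseteq\Theta,\ |T|\le C}(-1)^{C-|T|}\binom{H-|T|}{C-|T|}\prod_{k=1}^K\sum_{\theta\in T}W(k,\theta), \tag{21}
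$$

which has only ten nonzero terms here. More generally, applying Theorem 1 to each possible set of occupied hypotheses handles every table in time $\binom HC$ times a polynomial. The hardness in Theorem 3 thus requires both $C$ and $H-C$ to be unbounded.

## References

[1] A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games Econ. Behav.*, vol. 76, no. 1, pp. 210–225, 2012.

[2] A. Lalitha, T. Javidi, and A. D. Sarwate, "Social learning and distributed hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 64, no. 9, pp. 6161–6179, 2018.

[3] V. Matta, V. Bordignon, and A. H. Sayed, *Social Learning: Opinion Formation and Decision-Making over Graphs*. NOW Publishers, 2025.

[4] V. Shumovskaia, M. Kayaalp, and A. H. Sayed, "Social learning in community structured graphs," *IEEE Trans. Signal Process.*, vol. 72, pp. 2812–2826, 2024.

[5] K. Ntemos, V. Bordignon, S. Vlaski, and A. H. Sayed, "Self-aware social learning over graphs," *IEEE Trans. Inf. Theory*, vol. 69, no. 8, pp. 5299–5317, 2023.

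[6] M. Khammassi, V. Matta, and A. H. Sayed, "Multivariate belief formation for distributed multitask learning," in *Proc. EUSIPCO*, 2025.

[7] M. Jerrum, A. Sinclair, and E. Vigoda, "A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries," *J. ACM*, vol. 51, no. 4, pp. 671–697, 2004.

[8] L. Huang, P. Lu, and C. Zhang, "Canonical paths for MCMC: From art to science," in *Proc. SODA*, 2016.

[9] Z. Chen and Y. Gu, "Fast sampling of b-matchings and b-edge covers," in *Proc. SODA*, 2024.

[10] N. Anari, S. Oveis Gharan, and C. Vinzant, "Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids," in *Proc. FOCS*, 2018.

[11] C. Bessiere, E. Hebrard, B. Hnich, Z. Kiziltan, and T. Walsh, "Filtering algorithms for the NValue constraint," *Constraints*, vol. 11, no. 4, pp. 271–293, 2006.

[12] D. Sontag and D. M. Roy, "Complexity of inference in latent Dirichlet allocation," in *Adv. Neural Inf. Process. Syst.*, vol. 24, 2011.

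[13] N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant, "Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid," in *Proc. STOC*, 2019.

[14] M. Cryan, H. Guo, and G. Mousa, "Modified log-Sobolev inequalities for strongly log-concave distributions," *Ann. Probab.*, vol. 49, no. 1, pp. 506–525, 2021.

[15] P. Brändén and J. Huh, "Lorentzian polynomials," *Ann. of Math.*, vol. 192, no. 3, pp. 821–891, 2020.

[16] A. Barvinok, "Enumerating contingency tables via random permanents," *Combin. Probab. Comput.*, vol. 17, no. 1, pp. 1–19, 2008.

[17] L. G. Valiant, "The complexity of computing the permanent," *Theoret. Comput. Sci.*, vol. 8, no. 2, pp. 189–201, 1979.

[18] L. E. Payne and H. F. Weinberger, "An optimal Poincaré inequality for convex domains," *Arch. Ration. Mech. Anal.*, vol. 5, pp. 286–292, 1960.

[19] V. Ferone, C. Nitsch, and C. Trombetti, "A remark on optimal weighted Poincaré inequalities for convex domains," *Rend. Lincei Mat. Appl.*, vol. 23, no. 4, pp. 467–475, 2012.

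[20] M. Jerrum and A. Sinclair, "Approximating the permanent," *SIAM J. Comput.*, vol. 18, no. 6, pp. 1149–1178, 1989.

[21] M. R. Garey and D. S. Johnson, *Computers and Intractability*. W. H. Freeman, 1979.

[22] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theoret. Comput. Sci.*, vol. 237, pp. 123–134, 2000.
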